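\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}

\newcommand{\Lmax}{L_{max}}
\newcommand{\Lavg}{L_{avg}}
\newcommand{\LI}{\mathit{LI}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Rectangular Load Balancing Beyond Jagged Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many parallel applications divide a matrix of loads into at most $m$ rectangles, one per processor, and run at the pace of the heaviest. We study the load imbalance that can be guaranteed for an $n\times n$ matrix whose entries are positive and within a factor $\Delta$ of one another. For fixed $\Delta$, the analysis of $m$-way jagged partitions by Saule, Ba\c{s} and \c{C}ataly\"urek gives $O(n^{-1/2}+m/n^2)$. We prove that the exponent $1/2$ cannot be improved with jagged partitions. We then introduce fan partitions and obtain, for every $m$, an imbalance of at most $\Delta m/n^2+O((\Delta^3\log n/n)^{7/11})$, in $O(m\log n)$ time after linear preprocessing. A hierarchical variant has the same guarantee with exponent $3/5$. Finally, we show that no class of rectangular partitions admits an exponent above $3/4$, even when $\Delta\le2$.
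\end{abstract}

\section{Introduction}

Particle simulations, mesh computations and volume rendering attach their work to the cells of a grid. Giving each processor a rectangle of cells keeps the data layout simple and the communication local. The cost of this simplicity is some imbalance, because a side of a rectangle can only move by a whole row or column. This paper asks how large that cost has to be.

The load is given as an $n_1\times n_2$ matrix, to be cut into at most $m$ rectangles. Saule, Ba\c{s} and \c{C}ataly\"urek~\cite{SBC} introduced $m$-way jagged partitions, which cut the matrix into $P$ stripes and give each stripe its own number of processors. Their main guarantee~\cite[Theorem~3]{SBC} concerns positive matrices whose largest entry is $\Delta$ times the smallest. It bounds the ratio of the maximum load to the average load, for their heuristic {\tt JAG-M-HEUR}, by
\begin{equation}\label{eq:old}
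\frac{m}{m-P}+\frac{\Delta m}{Pn_2}+\frac{\Delta^2m}{n_1n_2}.
\end{equation}
The first term accounts for up to one processor lost to rounding in each stripe. The second accounts for the coarse cuts available in thick stripes. On an $n\times n$ matrix these two terms add up to at least $1+2/\sqrt n$, whatever $P$ is.

Our approach is to keep the stripes thin and to avoid most of the rounding loss. A rectangle that spans $h$ stripes and fills one processor takes about $1/h$ of a processor's load from each of them. Such rectangles can trim a stripe in small steps, until its load is just below a whole number of processors. Since a stripe has two ends, it can receive a coarse adjustment at one end and a fine adjustment at the other.

This paper makes four contributions.
\begin{itemize}
\item For positive $n\times n$ matrices and every $m$, we obtain the ratio
\[
1+\frac{\Delta m}{n^2}+O\left(\Big(\frac{\Delta^3\log n}{n}\Big)^{7/11}\right),
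\]
and the same ratio with exponent $3/5$ using hierarchical partitions. Theorem~\ref{th:main} also covers matrices that are not square.
\item We prove that leaving the jagged class is necessary. On a family of instances with $\Delta$ close to $1$, every jagged partition has imbalance at least $1/(9\sqrt n)$ (Theorem~\ref{th:jaglow}).
\item Within the jagged class, we replace both $\Delta$ and $\Delta^2$ in~\eqref{eq:old} by the ratio of the largest entry to the mean entry. This bound allows zeros (Theorem~\ref{th:jag}).
\item For large powers of two $n$, and $m$ between a fixed power of $\log n$ and $n^2$, we show that some matrix with $\Delta\le2$ forces an imbalance of $m^{1/5}/(n\log^{O(1)}n)$ on all rectangular partitions (Theorem~\ref{th:low}). Hence $7/11$ cannot be replaced by an exponent above $3/4$.
\end{itemize}

To our knowledge, \eqref{eq:old} and the bound $(1+\Delta P/n_1)(1+\Delta Q/n_2)$ for $m=PQ$~\cite[Theorem~1]{SBC} are the best earlier guarantees in terms of $\Delta$. For fixed $\Delta$, square matrices and $m=n^\alpha$ with $8/11<\alpha<3/2$, our imbalance is smaller than both by a power of $n$. Deveci et al.~\cite{DRDC} later developed a parallel multidimensional jagged partitioner and evaluated it experimentally.

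For unrestricted entries the problem is known as rectangle tiling. The ratio $5/2$ of Khanna, Muthukrishnan and Paterson~\cite{KMP} was improved several times, for instance in~\cite{BDMR,Pal04}, and Paluch~\cite{Pal06} gives the ratio $(d+2)/2$ in dimension $d$. Ghosal, Meesum and Paluch~\cite{GMP} obtain $3/2+m^2/W$ for binary matrices with $W$ ones. Ratios below $4/3$ are NP-hard to achieve in general~\cite{GL}. These ratios stay bounded away from $1$, whereas we study how fast the ratio approaches $1$ when $\Delta$ is bounded.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:algo} analyzes jagged partitions and then fan partitions. Section~\ref{sec:low} proves the lower bound for arbitrary partitions, and Section~\ref{sec:ccl} concludes.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Problem Definition}

Let $A$ be an $n_1\times n_2$ matrix of non-negative integers, with sum $W>0$ and largest entry $M$. A \emph{partition} divides $A$ into at most $m$ rectangles. The load of a rectangle is the sum of its entries, and $\Lmax$ is the largest load in the partition. We write $\Lavg=W/m$ and call $\LI=\Lmax/\Lavg-1$ the \emph{load imbalance}. Every partition has $\Lmax\ge\Lavg$, so a bound on $1+\LI$ is also an approximation ratio.

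Let $\delta=Mn_1n_2/W$ be the ratio of the largest entry to the mean entry. If all entries are positive, let $\Delta$ be the ratio of the largest to the smallest. Then $\delta\le\Delta$ and
\[
\frac{M}{\Lavg}=\frac{\delta m}{n_1n_2}\le\frac{\Delta m}{n_1n_2}.
\]

A partition is \emph{jagged} if, possibly after transposition, it is obtained by cutting $A$ into stripes of consecutive rows and then cutting each stripe vertically into any number of rectangles. It is \emph{hierarchical} if it is obtained by repeatedly cutting a rectangle in two. Jagged partitions are hierarchical.

Running times count arithmetic operations. We assume that $M$, $\Delta$ and the two dimensional prefix sums of $A$ have been computed, which takes $O(n_1n_2)$ time. The load of any rectangle is then available in constant time. In the theorems, the constants hidden by $O(\cdot)$ are absolute.

\subsection{The One Dimensional Variant}

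We use the standard guarantee of the {\tt DirectCut} heuristic~\cite{MP,PA}.

\begin{lemma}\label{lem:dc}
Let $k\ge1$ be an integer and $u>0$. An array with entries in $[0,\mu]$ and sum at most $ku$ can be cut into at most $k$ intervals of load at most $u+\mu$, using at most $k$ binary searches.
\end{lemma}

\begin{proof}
For $j=1,\dots,k-1$, cut after the shortest prefix of load at least $ju$, if there is one. The $j$th interval starts at a prefix load of at least $(j-1)u$ and ends at a prefix load of at most $ju+\mu$.
\end{proof}

\section{Algorithms}\label{sec:algo}

Table~\ref{tab} compares the classes of partitions. Both of our algorithms begin by cutting the rows into $P\le n_1$ stripes of $\lfloor n_1/P\rfloor$ or $\lceil n_1/P\rceil$ rows each. A column of a stripe then has load at most $\mu=\lceil n_1/P\rceil M$. We put $\eps=\mu/\Lavg$, so that
\begin{equation}\label{eq:eps}
\eps=\Big\lceil\frac{n_1}{P}\Big\rceil\frac{\delta m}{n_1n_2}\le\frac{\delta m}{Pn_2}+\frac{M}{\Lavg},
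\qquad\text{and}\qquad \eps=\frac{M}{\Lavg}\ \text{ if }P=n_1.
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class & Exponent achieved & No exponent above\\\hline\hline
Jagged & $1/2$ \cite{SBC} & $1/2$ (Theorem~\ref{th:jaglow})\\\hline
Hierarchical & $3/5$ (Theorem~\ref{th:main}) & $3/4$ (Theorem~\ref{th:low})\\\hline
Arbitrary & $7/11$ (Theorem~\ref{th:main}) & $3/4$ (Theorem~\ref{th:low})\\\hline
\end{tabular}
\caption{Exponents $\gamma$ for which $\LI=O(n^{-\gamma}\log^{O(1)}n+m/n^2)$ can be guaranteed for all $m$ and all positive $n\times n$ matrices with $\Delta\le2$.}
\label{tab}
\end{table}

\subsection{Jagged Partitions}

We first record a variant of {\tt JAG-M-HEUR}, called {\tt JAG-M-EVEN}, which will also handle the extreme cases of the main theorem. As in~\cite{SBC}, some processors are held back so that all allocations can be rounded up. The difference is that the stripes have even heights instead of even loads. With $u=W/(m-P+1)$, a stripe of load $x$ receives $\max\{1,\lceil x/u\rceil\}$ processors and is cut by Lemma~\ref{lem:dc}.

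\begin{theorem}\label{th:jag}
For every non-negative matrix with $W>0$ and every $1\le P\le\min\{m,n_1\}$, {\tt JAG-M-EVEN} returns in $O(m\log(2n_2))$ time a jagged partition with
\[
\frac{\Lmax}{\Lavg}\le\frac{m}{m-P+1}+\eps\le\frac{m}{m-P+1}+\frac{\delta m}{Pn_2}+\frac{\delta m}{n_1n_2}.
\]
\end{theorem}

\begin{proof}
A stripe of load $x$ receives at most $x/u+1$ processors, and strictly fewer if $x>0$. The total is therefore less than $W/u+P=m+1$. All loads are at most $u+\mu$ by Lemma~\ref{lem:dc}, and~\eqref{eq:eps} gives the second inequality.
\end{proof}

On an $n\times n$ matrix with bounded $\delta$, the choice $P=\min\{n,\lceil m/\sqrt n\rceil\}$ gives $\LI=O(n^{-1/2}+m/n^2)$. The second term is needed by all partitions: if the entries equal $1$ and $m$ divides $n^2-1$, then $\LI\ge(m-1)/n^2$. We now show that even an optimal jagged partition needs the first term.

\begin{theorem}\label{th:jaglow}
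Let $t\ge1$ be an integer and $n=36t^2$. There is an $n\times n$ matrix of positive integers with $\Delta=(1+\frac{1}{3\sqrt n})^2$ on which, whenever $m$ is a multiple of $n+2t$, every jagged partition has $\LI\ge\frac{1}{9\sqrt n}$.
\end{theorem}

\begin{proof}
Let $\theta=1/(18t)=1/(3\sqrt n)$, so that $m=Kn(1+\theta)$ for an integer $K\ge1$. Put $\rho_j=1$ for $j\le n/2$ and $\rho_j=1+\theta$ for $j>n/2$, and let $S=\sum_j\rho_j=n(1+\theta/2)$. We work with $A[i][j]=\rho_i\rho_j$, which becomes integral after scaling by $(18t)^2$. This matrix is symmetric, so we may assume that the stripes consist of rows.

Suppose that $\LI<\theta/3$. Choose a stripe whose load per rectangle is at least $\Lavg=S^2/m$. Let it have $h$ rows and $q$ rectangles, and let $R\in[h,(1+\theta)h]$ be the sum of $\rho_i$ over its rows. Then
\begin{equation}\label{eq:stripe}
\frac{S^2}{m}\le\frac{RS}{q}\le\Lmax<\Big(1+\frac\theta3\Big)\frac{S^2}{m},
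\end{equation}
so $q\le mR/S<(1+\theta/3)q$. On the other hand, $mR/S=KR(1+\theta)/(1+\theta/2)$ lies between $(1+\theta/3)hK$ and $(1+2\theta)hK$. Hence $hK<q\le(1+2\theta)hK$. Since $q$ and $hK$ are integers, this forces $q>hK\ge1/(2\theta)$.

The rectangles of the stripe cut the array $\rho$ into $q$ intervals, each of weight at most $x=\Lmax/R$. By~\eqref{eq:stripe},
\begin{equation}\label{eq:qx}
qx<(1+\theta/3)S.
\end{equation}
Thus $x<2\theta(1+\theta)n<\frac34\sqrt n$. In particular $2\theta x<1$ and $x<n/8$.

We claim that in one of the two halves of $\rho$, every interval contained in that half has weight at most $x/(1+\theta)$. If $(1+\theta)\lfloor x\rfloor\le x$, the first half has this property. Otherwise an interval in the second half has at most $\lfloor x\rfloor-1$ entries, so its weight is at most $(1+\theta)(x-1)\le(1-\theta)x\le x/(1+\theta)$.

The intervals contained in this half have total weight at least $n/2-x>3n/8\ge S/3$. Each of them falls short of $x$ by at least $\theta$ times its weight. Therefore $qx-S\ge\theta S/3$, which contradicts~\eqref{eq:qx}.
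\end{proof}

\subsection{Fan Partitions}

The algorithm {\tt FAN} takes the number of stripes $P$, two integers $1\le a\le b$, and a target load $u$. Number the stripes from top to bottom. Divide them into consecutive \emph{left groups} of $a$ stripes, and also into consecutive \emph{right groups} of $b$ stripes. The last group of each kind may be shorter. Let $a_i$ be the number of stripes from stripe $i$ to the end of its left group, counting $i$ itself. Define $b_i$ in the same way for the right group.

The stripes are treated in order. During step $i$, let $I$ be the interval of columns still uncovered in stripe $i$, and let $x$ be the load of stripe $i$ on $I$. Both change as rectangles are placed. A \emph{left post} is the widest rectangle of load at most $u$ that spans the stripes $i,\dots,i+a_i-1$ and an initial part of $I$. A \emph{right post} is the widest rectangle of load at most $u$ that spans the stripes $i,\dots,i+b_i-1$ and a final part of $I$. Step $i$ fixes $k=\lfloor x/u\rfloor$ at its start and has three phases.
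\begin{enumerate}
\item Place left posts for as long as doing so leaves $x\ge ku$.
\item While $x>ku$, place a right post.
\item Cut the rest of stripe $i$ into at most $k$ rectangles by Lemma~\ref{lem:dc}.
\end{enumerate}
We call the result a \emph{fan partition}; see Figure~\ref{fig}. Taller posts adjust $x$ more finely, but they fill their own processors less accurately. This is why most of the excess is removed by the shorter posts on the left.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.7cm,y=0.42cm]
\foreach \xa/\xb/\ya/\yb in {15.6/16/0/6,15.2/15.6/0/6,14.7/15.2/0/5,14.1/14.7/0/4,13.3/14.1/0/3,12.1/13.3/0/2,0/0.8/3/6,0.8/2/3/5,0/0.8/0/3,0.8/1.6/0/3,1.6/2.8/0/2}
  {\draw[fill=gray!30] (\xa,\ya) rectangle (\xb,\yb);}
\foreach \xa/\xb/\ya/\nb in {0.8/15.2/5/6,2/14.7/4/5,2/14.1/3/5,1.6/13.3/2/5,2.8/12.1/1/4,2.8/12.1/0/3}
  {\foreach \id in {1,...,\nb}
    {\draw ({\xa+(\id-1)*(\xb-\xa)/\nb},\ya) rectangle ({\xa+\id*(\xb-\xa)/\nb},{\ya+1});}}
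\end{tikzpicture}
\caption{Sketch of one right group of a fan partition with $a=3$ and $b=6$. Posts are shaded.}
\label{fig}
\end{figure}

The next theorem has the form of Theorem~\ref{th:jag}. The number of processors held back drops from about $P$ to about $P/b$, up to a factor $O(\Delta^2\log b)$.

\begin{theorem}\label{th:fan}
Let $A$ be positive, $1\le P\le n_1$, $1\le a\le b$ and $b\ge2$. Put $E=15\Delta^2(1+P/b)(1+\ln b)$, and assume that
\begin{equation}\label{eq:hyp}
a^2b\eps\le1,\qquad b^3\eps\le a,\qquad 12\Delta bP\le m,\qquad 2E\le m.
\end{equation}
Then {\tt FAN} with $u=W/(m-E)$ returns in $O(m\log(2n_2))$ time a partition into at most $m$ rectangles with
\[
\frac{\Lmax}{\Lavg}\le\frac{m}{m-E}+\eps.
\]
If $a=1$, the partition is hierarchical.
\end{theorem}

\begin{proof}
We have $\Lavg\le u\le2\Lavg$, hence $\mu\le\eps u$. Also $b\eps\le a/b^2\le1/2$. Every column of a stripe has load between $\nu=\mu/(2\Delta)$ and $\mu$.

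\emph{The construction is valid.} At the start of step $i$, the only rectangles that meet the stripes $i,\dots,P$ are the left posts of the current left group and the right posts of the current right group. All of them meet stripe $i$, where they cover a prefix and a suffix respectively. So the uncovered columns form an interval $I$, and these columns are free in all later stripes. New posts therefore overlap nothing.

We check by induction that $I$ is never exhausted. From $W\le Pn_2\mu$ and~\eqref{eq:hyp},
\[
n_2\nu\ge\frac{W}{2\Delta P}\ge\frac{mu}{4\Delta P}\ge3bu.
\]
The posts of one step lower $x$ by less than $2u$, so together they occupy fewer than $2u/\nu$ columns. At most $b-1$ earlier steps have posts meeting stripe $i$. Step $i$ thus starts with $x\ge n_2\nu-2(b-1)u\ge2u$, and $k\ge2$. Whenever a post is formed we have $x\ge ku>u$, so the post does not take all of $I$. By maximality, a post spanning $h$ stripes has load greater than $u-h\mu\ge(1-h\eps)u\ge u/2$. Comparing column loads, the amount it takes from stripe $i$ lies in
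\begin{equation}\label{eq:share}
\Big[\frac{u}{4\Delta h},\ \frac{2\Delta u}{h}\Big].
\end{equation}

\emph{At most $m$ rectangles are used.} Assign to a post of load $y$ the \emph{loss} $1-y/u$. This is at most $h\eps$ if the post spans $h$ stripes. Assign to phase~3 of a step the loss $k-x/u$, with $x$ taken after phase~2. The number of rectangles is at most $W/u=m-E$ plus the total loss. We bound the loss of each phase of step $i$ using~\eqref{eq:share}.

Phase 1 lowers $x$ by less than $u$, so it places at most $4\Delta a$ posts. Their loss is at most $4\Delta a^2\eps\le4\Delta/b$. When the phase stops, one more left post would bring $x$ below $ku$. Hence $x-ku<2\Delta u/a_i$.

Phase 2 therefore places at most $1+8\Delta^2b_i/a_i\le9\Delta^2b/a_i$ posts. Their loss is at most $9\Delta^2b^2\eps/a_i\le9\Delta^2a/(ba_i)$.

At the end of phase 2, either no right post was placed and $x=ku$, or the last one brought $x$ from above $ku$ to at most $ku$. The loss of phase 3 is thus at most $2\Delta/b_i$.

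Within a left group the $a_i$ are distinct positive integers, so $\sum_i1/a_i\le(1+P/a)(1+\ln a)$. Likewise $\sum_i1/b_i\le(1+P/b)(1+\ln b)$. As $a\le b$, the total loss is at most
\[
4\Delta\frac Pb+9\Delta^2\frac ab\Big(1+\frac Pa\Big)(1+\ln a)+2\Delta\Big(1+\frac Pb\Big)(1+\ln b)\le E.
\]

\emph{Load, time and structure.} Every rectangle has load at most $u+\mu$, which is the stated ratio. Each rectangle costs one binary search, and each step spends one more on the left post that it rejects.

Let $a=1$. Horizontal cuts separate the right groups. At the start of step $i$, the uncovered part of the current right group is a rectangle. The right posts of the step come off it by vertical cuts. The rest of stripe $i$, which contains the left posts of the step, then comes off by a horizontal cut and is divided vertically. So the partition is hierarchical.
\end{proof}

\subsection{Choice of the Parameters}

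The first two conditions in~\eqref{eq:hyp} allow $b$ of order $\eps^{-1/3}$ when $a=1$, and of order $\eps^{-3/7}$ in general. Balancing $E/m$ against $\eps$ gives our main result.

\begin{theorem}\label{th:main}
Let $A$ be a positive $n_1\times n_2$ matrix with $n_2\ge3$, let $m\ge1$, and let $\gamma\in\{3/5,\,7/11\}$. One can compute in $O(m\log(n_1n_2))$ time a partition into at most $m$ rectangles with
\[
\LI\le\frac{M}{\Lavg}+O\left(\Big(\frac{\Delta^3\ln n_2}{n_2}\Big)^{\gamma}+\frac{\Delta^2\ln n_2}{m}\right).
\]
For $\gamma=3/5$ the partition is hierarchical. If $n_1\ge n_2$, the term $\Delta^2\ln n_2/m$ can be omitted. In particular, for an $n\times n$ matrix and every $m$,
\[
\LI\le\frac{\Delta m}{n^2}+O\left(\Big(\frac{\Delta^3\ln n}{n}\Big)^{\gamma}\right).
\]
\end{theorem}

\begin{proof}
Put $\eta=(\Delta^3\ln n_2/n_2)^\gamma$ and $\omega=\eta+\Delta^2\ln n_2/m$. Let $\beta=2-1/\gamma$, which is $1/3$ or $3/7$. Then
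\[
\frac{\Delta^3\ln n_2}{n_2}=\eta^{2-\beta}\qquad\text{and}\qquad\frac{\Delta}{n_2}\le\eta.
\]

\emph{Extreme cases.} Theorem~\ref{th:jag} with $P=\min\{n_1,\lceil m/2\rceil\}$ and~\eqref{eq:eps} always give
\begin{equation}\label{eq:crude}
\LI\le M/\Lavg+1+2\eta.
\end{equation}
We may therefore assume that $\omega$ is below a suitable absolute constant. If $\Delta m/n_2\le\eta$, Theorem~\ref{th:jag} with $P=1$ gives $\LI\le\eps\le\eta$. So assume also that $\Delta m/(\eta n_2)>1$.

\emph{The number of stripes.} Take $P=\min\{n_1,\lceil\Delta m/(\eta n_2)\rceil\}$. By~\eqref{eq:eps}, $\eps\le M/\Lavg+\eta$. Both $P\eta$ and $P\eps$ are at most $2\Delta m/n_2$, the latter because $P\lceil n_1/P\rceil\le2n_1$. With $z=\max\{\eps,\eta\}$ this reads
\begin{equation}\label{eq:P}
\frac Pm\le\frac{2\Delta}{zn_2}.
\end{equation}
If $z>2^{-7}$, then $P/m\le256\eta$, and Theorem~\ref{th:jag} gives $\LI\le\eps+O(\eta)$, as required.

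\emph{The group sizes.} Let $z\le2^{-7}$. For $\gamma=3/5$ take $a=1$ and $b=\lfloor z^{-1/3}\rfloor$. For $\gamma=7/11$ take $a=t^2$ and $b=t^3$, where $t=\lfloor z^{-1/7}\rfloor$. In both cases $b\ge2$, $a^2bz\le1$ and $b^3z\le a$, so the first two conditions of~\eqref{eq:hyp} hold. Moreover $z^{-\beta}/8\le b\le z^{-\beta}\le n_2$. Using~\eqref{eq:P} and $z\ge\eta$, we get
\begin{align*}
\frac{12\Delta bP}{m}&\le\frac{24\Delta^2}{z^{1+\beta}n_2}\le24\,\eta^{1-2\beta},\\
\frac Em&\le30\Delta^2\ln n_2\Big(\frac1m+\frac{16\Delta}{z^{1-\beta}n_2}\Big)\le\frac{30\Delta^2\ln n_2}{m}+480\,\eta.
\end{align*}
Since $\beta<1/2$ and $\omega$ is small, the last two conditions of~\eqref{eq:hyp} hold too. Theorem~\ref{th:fan} gives $\LI\le2E/m+\eps\le M/\Lavg+O(\omega)$.

\emph{The case $n_1\ge n_2$.} We need $\LI\le M/\Lavg+O(\eta)$. By~\eqref{eq:crude} and the bound just proved, only the case $\eta<1$ and $m<\Delta^2\ln n_2/\eta$ remains. Here
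\[
\frac{\Delta\sqrt m}{n_1}\le\frac{\Delta\sqrt m}{n_2}\le\eta^{3/2-\beta}\le\eta,
\]
and we adapt the argument of~\cite[Theorem~1]{SBC}. Write $m=q_1+\dots+q_r$ with integers $q_j\in[\sqrt m/2,2\sqrt m]$. For each $j$, cut the rows after the shortest prefix of load at least $(q_1+\dots+q_j)\Lavg$. Stripe $j$ has load $x_j\le q_j\Lavg+n_2M\le(1+2\eta)q_j\Lavg$. Each of its columns has load at most $\Delta x_j/n_2\le2\eta x_j/q_j$. Cutting it into at most $q_j$ rectangles by Lemma~\ref{lem:dc} gives $\LI\le(1+2\eta)^2-1\le8\eta$.
\end{proof}

For fixed $\Delta$ and square matrices, Theorem~\ref{th:main} gives $\Lmax\le\Lavg+(1+o(1))M$ as soon as $m\ge n^{15/11}\log n$. This is asymptotically the guarantee that {\tt DirectCut} has in one dimension. By Theorem~\ref{th:jaglow}, the corresponding threshold for jagged partitions is at least of order $n^{3/2}$. On the instances of that theorem with $m\le n^{15/11}$, our imbalance is smaller than that of the optimal jagged partition by a factor of at least $n^{3/22-o(1)}$.

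\section{A Lower Bound for Arbitrary Partitions}\label{sec:low}

One might hope that more intricate patterns would bring the imbalance down to about $1/n+m/n^2$. This section shows that they cannot.

\begin{theorem}\label{th:low}
There is a constant $C$ with the following property. For every sufficiently large power of two $n$ and every $m$ with $(\log_2n)^C\le m\le n^2$, there is an $n\times n$ matrix of positive integers with $\Delta\le2$ on which every partition into at most $m$ rectangles has
\[
\LI\ge\frac{m^{1/5}}{n(\log_2n)^C}.
\]
\end{theorem}

We use one published result. Consider the divisions of a rectangle into $N$ rectangles in which no four meet at a point. Identify two divisions if they have the same incidences between sides of rectangles and maximal segments. The number of classes is the $N$th Baxter number, which is $2^{O(N)}$; see~\cite{ABP} and~\cite[Section~2]{ACFF}.

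The proof is a first moment argument on a random matrix. Two adjustments make the expectation small. Rectangles lined up along their short sides are merged into a single block. We also divide by the number of nearby balanced configurations that any one balanced partition generates.

\begin{proof}
Let $C_0$ be a large constant, and put
\[
\lambda=16(1+\log_2n)^2,\qquad \ell=\frac{n^2}{m},\qquad \kappa=\frac{m^{1/5}}{\lambda^{C_0}},\qquad D=\frac{\kappa^2n}{m},\qquad \zeta=\Big(\frac{\kappa D^2}{\ell}\Big)^{1/4}=\lambda^{-5C_0/4}.
\]
Take $C=11C_0$. For large $n$ we have $1\le\kappa\le n^{2/5}$ and $D<\sqrt\ell/2$. The hidden constants below do not depend on $C_0$. It suffices to find a real matrix with entries in $[1,2]$ on which every partition has $\LI>\kappa/n$. These finitely many strict inequalities survive rational approximation and scaling to integers.

\medskip\noindent\emph{Step 1: the matrix.}
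A dyadic rectangle is a product of two index intervals of the form $(j2^p,(j+1)2^p]$. To each dyadic rectangle $Q$ attach an independent variable $\xi_Q$, uniform on $[0,16/\lambda]$. Let $A[i][j]=1+\sum_{Q\ni(i,j)}\xi_Q$. Each position lies in $\lambda/16$ dyadic rectangles, so the entries are in $[1,2]$. Every rectangle contains a dyadic rectangle with at least $1/16$ of its area. Choosing one in each of several disjoint rectangles, and fixing all the other variables, gives the following property.
\begin{quote}
(I) For fixed disjoint rectangles, there is a conditioning under which their loads are independent and each load is uniform on an interval of length at least $\text{area}/\lambda$.
\end{quote}

For $T\in[\ell,3\ell]$, the \emph{slack} of a rectangle is $T$ minus its load. Call a partition \emph{tight} for $T$ if its slacks are non-negative and sum to at most $3\kappa n$. Suppose that $\LI\le\kappa/n$, and let $T$ be $\Lmax$ rounded up to a multiple of $\ell/n$. Then $T\in[\ell,3\ell]$ and $mT-W\le2\kappa n+n$, so the partition is tight for $T$. There are at most $2n+1$ such values of $T$. We fix one, and show that a tight partition exists with probability at most $3/n^2$.

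\medskip\noindent\emph{Step 2: chains.}
A \emph{horizontal chain} of thickness $h$ is a sequence of rectangles that occupy the same $h$ rows and stand side by side. Vertical chains are defined symmetrically. Let $\mathcal E$ be the event that every chain of $k$ rectangles, with thickness $h$ and non-negative slacks of sum $s$, satisfies
\begin{equation}\label{eq:chain}
k\le\lambda^2(1+s/h).
\end{equation}
Give a chain the weight $\exp(k-\lambda^2s/h)$ if its slacks are non-negative, and $0$ otherwise. If its rectangles have dimensions $h\times w_1,\dots,h\times w_k$, then by (I) its expected weight is at most
\[
e^k\prod_{j=1}^k\frac{\lambda}{hw_j}\int_0^\infty e^{-\lambda^2y/h}\,dy=\prod_{j=1}^k\frac{e}{\lambda w_j}.
\]
There are at most $2n^3$ choices for the orientation and the starting side of a chain, and $\sum_{w\le n}1/(\lambda w)\le e^{-2}$. The expected total weight is thus at most $2n^3\sum_{k\ge1}e^{-k}\le2n^3$. With probability at least $1-2/n^2$ every weight is at most $n^5$, which implies~\eqref{eq:chain}. So $\Pr(\mathcal E)\ge1-2/n^2$.

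\medskip\noindent\emph{Step 3: blocks.}
Consider a tight partition of a matrix in $\mathcal E$. It has at least $n^2/T\ge m/3$ rectangles. Call a rectangle \emph{small} if its area is below $\ell/4$. Call any other rectangle \emph{wide} if its width is at least its height, and \emph{tall} otherwise. Merge each maximal horizontal chain of wide rectangles, and each maximal vertical chain of tall rectangles, into one rectangle called a \emph{run}. The runs and the small rectangles are the \emph{blocks}.

Let there be $N$ blocks, of which $N_0$ are small. Let block $c$ consist of $k_c$ rectangles with total slack $s_c$. A run has a thickness $h_c$ and a length $w_c$, which satisfy
\begin{equation}\label{eq:run}
w_c\ge\max\{h_c,\sqrt\ell/2\},\qquad k_c\ell/4\le h_cw_c\le3k_c\ell.
\end{equation}
In particular $h_c\ge k_c\ell/(4n)$, so~\eqref{eq:chain} gives $k_c^2\le\lambda^2(k_c+4ns_c/\ell)$. This also holds for small blocks. Summing gives $\sum_ck_c^2\le13\lambda^2\kappa m$. By the Cauchy--Schwarz inequality,
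\begin{equation}\label{eq:N}
N\ge\frac{m}{117\lambda^2\kappa}\ge\lambda.
\end{equation}
A small block has slack above $\ell/2$. Hence $N_0\le6\kappa m/n\le702\lambda^2\kappa^2N/n\le N/\lambda$ for large $n$. It follows that
\begin{equation}\label{eq:small}
n^{N_0+1}\le2^N.
\end{equation}
Let $\sigma_c$ be the least power of two that is at least $1+k_c/\kappa+s_c/D$. Then $\sum_c\sigma_c\le2N+8m/\kappa=O(\lambda^2N)$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:sigma}
\prod_c\sigma_c\le\lambda^{O(N)}.
\end{equation}

\medskip\noindent\emph{Step 4: segments and ends.}
Take the maximal horizontal and vertical line segments in the union of the block boundaries, including the four borders of the matrix. Split the vertical ones wherever four blocks meet, and call the resulting pieces \emph{segments}. Each side of a block lies in one segment. Apart from the corners of the matrix, a corner of a block is an endpoint of exactly one of the two segments that carry its sides there.

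The \emph{pattern} records which segment carries each side of each block. Moving the inner vertical segments by tiny distinct amounts removes the points where four blocks meet and keeps the pattern. So, up to relabeling, there are $2^{O(N)}$ patterns with $N$ blocks.

The \emph{ends} of a horizontal run are its two vertical sides, and those of a vertical run are its two horizontal sides. An end is \emph{full} if it is a whole segment. It is \emph{bad} if it is full and shorter than $\sqrt\ell/2$.

A bad end is not a border, so there are blocks across it. By~\eqref{eq:run}, each of these is either small or a run with an end on that segment. A single run across it is impossible, since the two runs would have been merged. In particular, distinct bad ends are distinct segments. Each of them carries either a side of a small block or at least two ends that are not full. If $B$ ends are bad and $B'$ are not, then $B\le4N_0+B'/2$ and $B+B'=2(N-N_0)$. Since $N_0\le N/12$, we conclude that
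\begin{equation}\label{eq:ends}
\text{at least $N$ ends are not bad.}
\end{equation}

\medskip\noindent\emph{Step 5: the expected number of good placements.}
The \emph{profile} of the partition consists of its pattern and the following data for each block:
its kind (small, horizontal run or vertical run); the number $\sigma_c$; its width and height, rounded down to powers of two; and, for each side, which of its two corners are endpoints of the segment carrying it. There are $\lambda^{O(N)}$ profiles with $N$ blocks, and the profile determines which ends are full.

Fix a profile that arises from some tight partition of some matrix in $\mathcal E$, and fix one such matrix and partition as a reference. From now on $k_c,s_c,h_c,w_c$, the width $x_c$ and the height $y_c$ of a block refer to it, so they are not random.

A \emph{placement} assigns integer coordinates to the segments so that the blocks partition the matrix and all their dimensions are within a factor $4$ of the reference. It is \emph{good} for the random matrix if the load of each run $c$ is within $17\sigma_cD$ of a multiple of $T$. Let $Z$ be the number of good placements. A run has area at least $\ell/64$ in any placement. By (I), a fixed placement is therefore good with probability at most $\prod_{\text{runs }c}O(\lambda\sigma_cD/\ell)$.

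We next count placements. Every vertical segment except the left border has exactly one block on its left whose upper right corner is the upper endpoint of the segment. The widths of these blocks determine the coordinates of all vertical segments, from left to right. So those coordinates can be chosen in at most $\prod4x_c$ ways, the product being over these blocks. The same argument applies to the other three corners, and to the horizontal segments. Let $e_c$ be the number of corners of $c$ that are endpoints of the vertical segment carrying the side of $c$ there. Define $f_c$ likewise for horizontal segments. Taking the geometric mean over the four corners, the number of placements is at most
\[
2^{O(N)}\prod_cx_c^{e_c/4}\,y_c^{f_c/4}.
\]
By~\eqref{eq:small}, small blocks and corners of the matrix affect this product by a factor $2^{O(N)}$. Any other corner of a run contributes $w_c^{1/4}$ if it is an endpoint of the segment carrying its end, and $h_c^{1/4}$ if not. So a full end contributes $w_c^{1/2}$. Any other end contributes at most $(h_cw_c)^{1/4}$, because $h_c\le w_c$. Sharing the factor $D/\ell$ of each run between its two ends and using~\eqref{eq:sigma}, we obtain
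\begin{equation}\label{eq:EZ}
\mathbb E Z\le\lambda^{O(N)}\prod_{\text{full ends}}\Big(\frac{Dw_c}{\ell}\Big)^{1/2}\prod_{\text{other ends}}\Big(\frac{D^2h_cw_c}{\ell^2}\Big)^{1/4},
\end{equation}
where $c$ is the run to which the end belongs.

\medskip\noindent\emph{Step 6: one tight partition gives many good placements.}
Suppose that the random matrix is in $\mathcal E$ and has a tight partition with this profile. Its blocks have dimensions within a factor $2$ of the reference. Take each of its full ends that has length $h\le D$ and carries no side of a small block. Shift that segment rightward or downward by any integer between $0$ and $D/h$. These ends are bad, so they are distinct inner segments.

A block with a side on such a segment extends at least $\ell/(4h)$ away from it. The shift is at most a fraction $4D/\ell=4\kappa^2/n\le1/4$ of this extent. Hence all dimensions stay within a factor $2$ of their initial values. Perform the shifts one at a time. Each transfers a strip from the blocks on one side of a segment to the blocks on the other side, so the blocks continue to partition the matrix. Each changes the area of a block along the segment by at most $2D$, and its load by at most $4D$. The load of a run starts within $\sigma_cD$ of a multiple of $T$ and changes by at most $16D$ in total. So the result is a good placement.

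A full end of length $h$ that carries no side of a small block offers $1+\lfloor D/h\rfloor\ge(1+D/h_c)/4$ choices; this is also true when $h>D$. At most $4N_0$ full ends carry a side of a small block, and $D\le n$. By~\eqref{eq:small},
\begin{equation}\label{eq:Z}
Z\ge2^{-O(N)}\prod_{\text{full ends}}\Big(1+\frac D{h_c}\Big).
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
By Markov's inequality, the probability that $\mathcal E$ holds and the profile occurs is at most the quotient of the right-hand sides of~\eqref{eq:EZ} and~\eqref{eq:Z}. We bound this quotient end by end. For an end that is not full, \eqref{eq:run} and $k_c\le\sigma_c\kappa$ give
\[
\Big(\frac{D^2h_cw_c}{\ell^2}\Big)^{1/4}\le\Big(\frac{3k_cD^2}{\ell}\Big)^{1/4}\le(3\sigma_c)^{1/4}\zeta.
\]
For a full end, we have $w_c/\ell\le3k_c/h_c$ by~\eqref{eq:run} and $k_c\le\lambda^2\sigma_c(1+D/h_c)$ by~\eqref{eq:chain}. Thus
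\[
\frac{(Dw_c/\ell)^{1/2}}{1+D/h_c}\le\lambda(3\sigma_c)^{1/2}\Big(\frac{D}{D+h_c}\Big)^{1/2}.
\]
The last factor is at most $1$. If the end is not bad, then $h_c\ge\sqrt\ell/2$ and this factor is at most $\sqrt2\,\zeta$. By~\eqref{eq:sigma} and~\eqref{eq:ends}, the quotient is at most $\lambda^{O(N)}\zeta^N$.

Summing over the profiles with $N$ blocks again gives $\lambda^{O(N)}\zeta^N$, which is at most $2^{-N}$ when $C_0$ is large enough. By~\eqref{eq:N}, a tight partition exists with probability at most $2/n^2+\sum_{N\ge\lambda}2^{-N}\le3/n^2$. The union bound over $T$ completes the proof.
\end{proof}

Let $\gamma>3/4$, and take $m=\lceil n^\alpha\rceil$ with $\max\{0,5-5\gamma\}<\alpha<5/4$. The bound of Theorem~\ref{th:low} then exceeds both $n^{-\gamma}$ and $m/n^2$ by a power of $n$. This gives the two entries $3/4$ in Table~\ref{tab}.

\section{Conclusion}\label{sec:ccl}

For positive square matrices with bounded $\Delta$, jagged partitions guarantee an imbalance of $O(n^{-1/2}+m/n^2)$, and the exponent $1/2$ is optimal for that class. Trimming the stripes with posts raises the exponent to $3/5$ for hierarchical partitions and to $7/11$ in general, up to logarithmic factors. The construction uses $O(m)$ binary searches.

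We have not determined the best exponent. It lies between $7/11$ and $3/4$ for arbitrary partitions, and between $3/5$ and $3/4$ for hierarchical ones. The analysis of {\tt FAN} uses the smallest entry in~\eqref{eq:share}, and we do not know whether $\Delta$ can be replaced by $\delta$ in Theorem~\ref{th:main}, as it can in Theorem~\ref{th:jag}. Finally, our constants are not optimized and we report no experiments, so the matrix size at which fan partitions become useful in practice remains to be measured.

\end{document}
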